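# On the Price of an Unknown Horizon for Free Exploration in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits with $L$ arms in which the first $n$ pulls incur no regret. The existing policy for this problem uses the horizon $T$ to decide how to spend these pulls. We determine how much is lost without it. First, we characterize by a single inequality all regret curves that one policy can attain across the horizons $T=e^{\Theta(n)}$. We then compute the worst-case price relative to an oracle that knows $T$. With equal budgets, the optimal regret ratio is exactly $L-1$ for Bernoulli rewards and $(1+\sqrt{L-1})/2$ for Gaussian rewards. With $\kappa$ times the oracle's budget, the ratios have order $L^{1/\lfloor\kappa\rfloor}$ and $L^{1/(2\lfloor\kappa\rfloor)}$, so there is a phase transition at every integer $\kappa\ge2$. A constant ratio $r>1$ costs a budget factor of $c(r)\ln L+O(1)$, and we find $c(r)$ exactly for both families. The optimal additive loss is one quarter of the Lai–Robbins regret. The lower bounds hold even if the free pulls are chosen with knowledge of the means, while the matching policies know neither the means nor $T$.

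## 1. Introduction

In this paper, we ask whether a learner can make good use of free exploration (FE) without knowing how long it will be deployed. In the model of Hou, Zhong and Tan (2026), the first $n$ of $T$ pulls form an FE phase, and only the subsequent regret accumulation (RA) phase is charged. Their benchmark is an oracle that gives each suboptimal arm its Lai–Robbins number of pulls, worst arm first, until the budget is spent. Their policy UFE-KLUCB-H recovers part of the oracle's saving. Both the oracle and the policy take $T$ as an input.

In classical regret minimization this input is dispensable, since KL-UCB attains the Lai–Robbins constant without it. We show that the corresponding improvement is impossible for free exploration, and we identify the best guarantees that remain available.

### 1.1 Motivating Example

A firm has $n$ simulator trials before launching a product of unknown lifetime. Rewards are Gaussian with unit variance. One design has gap $\Delta$ to the best, and $q\gg1$ poor designs have gap $q\Delta$. Without free trials, each of these two groups costs about $2\ln T/\Delta$ in regret.

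If $\ln T=n\Delta^2/2$, the oracle spends almost all trials on the nearly optimal design. If $\ln T$ is $q$ times larger, it spends all of them on the poor designs. No split serves both cases, and the trials reveal nothing about which case will occur. With many groups, these conflicts compound.

### 1.2 Main Contributions

- We characterize, for every instance, the regret curves attainable without the horizon (Theorem 7). The optimal allocation is explicit.

- We determine the worst-case trade-off between extra budget and extra regret (Theorems 8 and 9; see Table 1). The main tool is a tangent construction that bounds any instance by a chain of separated blocks of arms (Lemma 5). Block instances then show that the resulting bounds are sharp.

- We show that the optimal additive loss is $1/4$ of the Lai–Robbins regret (Theorem 10).

- We bound the $\alpha$-saving guarantees of Hou et al. Without the horizon, the best possible $\alpha$ is $1/(L-1)$. If $\ln T$ is known within a factor $\rho$, the best $\alpha$ valid for all $L$ is asymptotic to $\ln\ln\rho/\ln\rho$ (Theorem 11).

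| Optimal worst-case guarantee | Bernoulli | Gaussian |
|---|---|---|
| Regret ratio, equal budgets | $L-1$ | $(1+\sqrt{L-1})/2$ |
| Regret ratio, $\kappa$-fold budget, $p=\lfloor\kappa\rfloor$ | $\sim\frac{p+1-\kappa}{p}L^{1/p}$ | $\Theta_\kappa(L^{1/(2p)})$ |
| Budget factor for regret ratio $r>1$ | $c_{\rm B}(r)\ln L+O_r(1)$ | $c_{\rm G}(r)\ln L+O_r(1)$ |
| Budget factor for regret ratio $1$ | $L-1$ | $L-1$ |

*Table 1: The price of an unknown horizon, relative to the oracle.*

### 1.3 Related Works

The closest work is Hou et al. (2026). We take from it the model, the oracle, the notion of saved regret and the RA policy KLUCB-H. Its bounds concern one known horizon. Lemmas 3 and 6 below adapt its arguments, which build on Lai and Robbins (1985) and Garivier and Cappé (2011).

Degenne, Garcelon and Perchet (2018) study free observations that arrive throughout the game. The worst-arm-first allocation appears in their lower bound. They also obtain proportions $1/\Delta_i$, the Gaussian case of the rule in Theorem 10, under a different criterion. Shivaswamy and Joachims (2012), Cheung and Lyu (2024) and Sentenac, Lee and Szepesvári (2025) use historical data that the learner does not choose.

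A factor $\ln L$ also arises in fixed-budget best arm identification (Carpentier and Locatelli, 2016). There it is caused by not knowing the instance. Ours persists when the instance is known.

Comparing with a benchmark that has fewer resources goes back to Sleator and Tarjan (1985). Goel and Meyerson (2006) obtain logarithmic guarantees for optimizing many concave objectives at once. Lemma 4 is a form of the conjugate duality for second-order stochastic dominance (Ogryczak and Ruszczyński, 2002). To our knowledge, the tangent construction and the sharp trade-offs derived here are new.

## 2. Problem Formulation

**Notations.** Write $[k]=\{1,\dots,k\}$, $(u)_+=\max\{u,0\}$ and $|x|=\sum_i x_i$.

There are $L\ge3$ arms from a known family, either Bernoulli with means in $(0,1)$ or Gaussian with unit variance. Let $d(a,b)$ be the Kullback–Leibler divergence between the members with means $a$ and $b$.

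An instance $\nu$ has optimal mean $\mu^*$, which several arms may share. For the analysis, its $m\in[L-1]$ suboptimal arms are labelled so that the gaps $\Delta_i=\mu^*-\mu_i$ satisfy $0<\Delta_1\le\dots\le\Delta_m$. Set
$$h_i=\frac1{d(\mu_i,\mu^*)},\qquad w_i=\Delta_ih_i,\qquad W_k=\sum_{i\le k}w_i,\qquad H_k=\sum_{i>k}h_i .$$
The Lai–Robbins regret is $W_m\ln T$. Since $d(\cdot,\mu^*)$ is convex and vanishes at $\mu^*$, we have $w_1\ge\dots\ge w_m$. Hence
$$W_m\le(L-1)W_1.\tag{1}$$

Let $T_{i,t}$ be the number of pulls of arm $i$ up to time $t$. With FE budget $n$, the regret is
$$R_{n+1:T}=\sum_{i\in[m]}\Delta_i\,\mathbb E[T_{i,T}-T_{i,n}].$$
We let $n\to\infty$ with the instance fixed. The horizons are $T_n(\tau)=n+\lceil e^{\tau n}\rceil$ for $\tau>0$, so $\tau$ is the limit of $(\ln T)/n$.

## 3. Horizon-Free and $(\kappa,r)$-Competitive Policies

**Definition 1 (Horizon-free policies).** A possibly randomized policy is *horizon-free* if its FE rule may depend on $n$ but not on $T$. Its RA rule may depend on both. We also require consistency: $R_{n+1:T_n(\tau)}=o(T_n(\tau)^\epsilon)$ for every instance and all $\tau,\epsilon>0$. The policy's *regret curve* on $\nu$ is
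$$\mathfrak R(\tau)=\limsup_{n\to\infty}\frac{R_{n+1:T_n(\tau)}}{n}.$$

An *allocation* $x\in[0,\infty)^m$ represents $nx_i$ free pulls of arm $i$. Its remaining regret and its saved regret are
$$F_x(\tau)=\sum_i\Delta_i(\tau h_i-x_i)_+,\qquad S_x(\tau)=\sum_i\Delta_i\min\{x_i,\tau h_i\}=\tau W_m-F_x(\tau).$$

The oracle attains $F^*(\tau)=\min_{|x|\le1}F_x(\tau)$ and saves $S^*(\tau)=\tau W_m-F^*(\tau)$. This is a fractional knapsack problem, solved by
$$x_i^*(\tau)=\min\{\tau h_i,(1-\tau H_i)_+\}.$$
Thus $F^*$ is piecewise affine. Its breakpoints are among $\tau_j=1/H_j$, $0\le j<m$, where
$$F^*(\tau_j)=W_j/H_j.\tag{2}$$
It vanishes before $\tau_0$ and has slope $W_m$ after $\tau_{m-1}$. An oracle with budget $n/\kappa$ has the curve $F^*(\kappa\tau)/\kappa$, which is nondecreasing in $\kappa$.

**Definition 2 (Competitive policies).** For $\kappa,r\ge1$, a horizon-free policy is *$(\kappa,r)$-competitive* on $\nu$ if
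$$\mathfrak R(\tau)\le r\,F^*(\kappa\tau)/\kappa\qquad\text{for all }\tau>0.$$
Let $r_L(\kappa)$ be the infimum of the $r$ for which one policy is $(\kappa,r)$-competitive on all $L$-armed instances. Define $\kappa_L(r)$ in the same way, with the infimum taken over $\kappa$.

Following Hou et al., we call a policy *$\alpha$-saving at $\tau$* if, along $T=T_n(\tau)$,
$$\liminf_{n\to\infty}\frac{\mathbb E[\widehat{\rm Save}]}{{\rm Save}^*}\ge\alpha,$$
where
$$\widehat{\rm Save}=\sum_i\Delta_i\min\{T_{i,n},h_i\ln T\},\qquad {\rm Save}^*=nS^*\Big(\frac{\ln T}n\Big).$$
It is *$(\alpha,\beta)$-probably saving* if $\widehat{\rm Save}\ge\alpha\,{\rm Save}^*$ with probability $1-O(T^{-\beta})$. This implies that it is $\alpha$-saving.

## 4. Upper Bound on the Regret

### 4.1 A Plug-In Policy

An *allocation rule* $\xi$ is, for each $m$, a continuous map from the means $\mu^*>\mu_1\ge\dots\ge\mu_m$ to allocations with $|x|\le1$. Let $d^+(a,b)=d(a,b)\mathbb 1\{a<b\}$.

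> **Algorithm 1.** Inputs: a sufficiently large budget $n$ and an allocation rule $\xi$.
>
> 1. Pull every arm $\lceil\sqrt n\rceil$ times. Call an arm *bad* if its empirical mean is more than $n^{-1/8}$ below the largest one.
> 2. Evaluate $\xi$ at the largest empirical mean and the sorted empirical means of the bad arms, obtaining $\hat x$. Pull each bad arm $i$ another $\lfloor(n-L\lceil\sqrt n\rceil)\hat x_i\rfloor$ times. Skip this step if $\xi$ is undefined at the estimates.
> 3. Spend any remaining free pulls arbitrarily.
> 4. (KLUCB-H) At each time $t>n$, pull an arm that maximizes the index $\sup\{q:T_{i,t-1}\,d^+(\hat\mu_i,q)\le\ln t+3\ln\ln t\}$, where $\hat\mu_i$ uses all data so far.

**Lemma 3.** *Algorithm 1 is horizon-free. On every instance and for every $\tau>0$, it satisfies $\mathfrak R(\tau)\le F_{\xi(\nu)}(\tau)$ and is $\alpha$-saving at $\tau$ with $\alpha=S_{\xi(\nu)}(\tau)/S^*(\tau)$.*

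The proofs for this section are in Appendix A. If $\tau$ is known, the rule $\xi=x^*(\tau)$ matches the oracle. The losses in Table 1 are therefore due to the unknown horizon alone.

### 4.2 The Optimal Allocation

Let $f:(0,\infty)\to[0,\infty]$ be a target regret curve. Define
$$f^\circ(u)=\sup_{\tau>0}\,(\tau u-f(\tau))_+,\qquad a_k=\frac1{\Delta_k}-\frac1{\Delta_{k+1}},\qquad K_\nu[f]=\sum_{k=1}^m a_kf^\circ(W_k).$$
Here $1/\Delta_{m+1}=0$, and $K_\nu[f]=\infty$ if $f^\circ(W_m)=\infty$.

**Lemma 4.** *We have $K_\nu[f]=\inf\{|x|:F_x\le f\}$. When this is finite, it is attained by*
$$x_k=\frac{f^\circ(W_k)-f^\circ(W_{k-1})}{\Delta_k}.\tag{3}$$

Take $f=rF^*$ with $r\ge1$, and let $u\in[0,W_m]$. The supremum defining $f^\circ(u)$ is attained at some $\tau_j$. By (2),
$$K_\nu(r):=K_\nu[rF^*]=\sum_{k=1}^m a_k\Phi(W_k),\qquad \Phi(u)=\max_{0\le j<m}\frac{u-rW_j}{H_j}.\tag{4}$$

The main difficulty is to maximize (4) over instances. The term for $k$ involves the whole range of arms between its maximizing index $j$ and $k$, and these ranges may overlap heavily. The next lemma removes the overlaps. Write
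$$\phi_r(s)=\frac{s-r}{s-1}.$$

**Lemma 5 (Tangent reduction).** *For every instance and every $r>1$, there are an integer $P\ge1$ and numbers*
$$0=v_0<v_1<\dots<v_P,\qquad \sigma_1>\dots>\sigma_{P+1}=0,\qquad G_0>\dots>G_P=0,$$
*with $v_1\ge W_1$, $v_P\le W_m$ and $v_t>rv_{t-1}$, such that*
$$K_\nu(r)\le\sum_{t=1}^P\Big(1-\frac{\sigma_{t+1}}{\sigma_t}\Big)\Big(1-\frac{G_t}{G_{t-1}}\Big)\frac{v_t-rv_{t-1}}{v_t-v_{t-1}}.\tag{5}$$

Every factor in (5) lies in $(0,1]$. The $t$-th term corresponds to a block of arms with common gap $1/\sigma_t$ and total weight $v_t-v_{t-1}$.

## 5. Lower Bound and Asymptotic Optimality

### 5.1 The Attainable Regret Curves

**Lemma 6.** *For every horizon-free policy and every instance, there is one allocation $x$ with $|x|\le1$ such that the following hold for all $\tau>0$.*

*(i) $\mathfrak R(\tau)\ge F_x(\tau)$.*

*(ii) If the policy is $\alpha$-saving at $\tau$, then $S_x(\tau)\ge\alpha S^*(\tau)$.*

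This covers FE rules tailored to the instance, provided that the overall policy remains consistent.

**Theorem 7.** *A horizon-free policy with $\mathfrak R\le f$ on $\nu$ exists if and only if $K_\nu[f]\le1$.*

*In particular, a $(\kappa,r)$-competitive policy on $\nu$ exists if and only if $K_\nu(r)\le\kappa$. For each $r\ge1$, a single policy is $(K_\nu(r),r)$-competitive on every $\nu$. Consequently,*
$$\kappa_L(r)=\sup_\nu K_\nu(r),\qquad r_L(\kappa)=\inf\{r\ge1:\kappa_L(r)\le\kappa\}.$$

Both results are proved in Appendix B. The remaining results are proved in Appendix C.

### 5.2 The Trade-Off Between Budget and Regret

**Theorem 8 (Bernoulli rewards).**

*(i) For all $L\ge3$ and $\kappa\ge1$, we have $\bar r-1\le r_L(\kappa)\le\bar r$, where*
$$\bar r=1+\max_{p\in\{1,2,\dots\}}\Big(1-\frac{\kappa-1}p\Big)\big((L-1)^{1/p}-1\big).$$
*Moreover, $r_L(1)=L-1$. For fixed $\kappa$ and $L\to\infty$,*
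$$r_L(\kappa)\sim\frac{\lfloor\kappa\rfloor+1-\kappa}{\lfloor\kappa\rfloor}\,L^{1/\lfloor\kappa\rfloor}.$$

*(ii) We have $\kappa_L(1)=L-1$. For $r>1$,*
$$\kappa_L(r)=c_{\rm B}(r)\ln L+O_r(1),\qquad c_{\rm B}(r)=\max_{s>r}\frac{\phi_r(s)}{\ln s}.$$

**Theorem 9 (Gaussian rewards).**

*(i) We have $r_L(1)=(1+\sqrt{L-1})/2$. For every $\kappa\ge1$, there is $c_\kappa>0$ such that*
$$c_\kappa L^{1/(2\lfloor\kappa\rfloor)}\le r_L(\kappa)\le1+(L-1)^{1/(2\lfloor\kappa\rfloor)}.$$

*(ii) We have $\kappa_L(1)=L-1$. For $r>1$,*
$$\kappa_L(r)=c_{\rm G}(r)\ln L+O_r(1),\qquad c_{\rm G}(r)=\max_{\lambda>1,\ s>r}\frac{\big(1-\frac1{\lambda s}\big)\big(1-\frac1\lambda\big)\phi_r(s)}{\ln(\lambda s^2)}.$$

For example, increasing the budget by 99% leaves the Gaussian ratio at order $L^{1/2}$, whereas doubling it gives order $L^{1/4}$.

**Remark.** The extremal Bernoulli instances have means close to $1$, and hence small variances. The lower bounds of Theorem 9 also hold for Bernoulli arms with means in any neighbourhood of $1/2$ (Appendix C.1). They therefore apply under the variance assumption of Hou et al.

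### 5.3 Additive Loss and Saved Regret

A regret ratio can be large merely because the oracle's regret is small. The next result shows that the loss is also a constant share of the whole Lai–Robbins regret.

**Theorem 10.** *With $\xi_i=w_i/W_m$, Algorithm 1 satisfies*
$$\mathfrak R(\tau)\le F^*(\tau)+\tfrac14\,\tau W_m$$
*on every instance and for every $\tau$. In either family, for every $c<1/4$, there is an instance on which no horizon-free policy satisfies this for all $\tau$ with $c$ in place of $1/4$.*

**Theorem 11.** *The following hold in both families.*

*(i) The largest $\alpha$ for which a horizon-free policy is $\alpha$-saving at all $\tau$, on all $L$-armed instances, is $1/(L-1)$.*

*(ii) Fix a window $[\underline\tau,\rho\underline\tau]$ with $\rho\ge1$, and let $b\in(0,1]$ solve $b\ln(e\rho/b)=1$. For every $L$, some horizon-free policy is $b\ln(e/b)$-saving throughout the window on all instances. As $\rho\to\infty$,*
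$$b\ln(e/b)\sim\frac{\ln\ln\rho}{\ln\rho}.$$

*(iii) For each large $\rho$, there are an instance and a window of ratio $\rho$ such that any horizon-free policy that is $\alpha$-saving throughout the window has $\alpha\le(1+o(1))\ln\ln\rho/\ln\rho$.*

Rough knowledge of the horizon is thus valuable. Knowing $\ln T$ within a factor of ten secures more than half of the oracle's saving, for any number of arms.

Finally, the same obstruction affects probably saving policies that do know $T$. An optimal mean close to $1$ can play the role of an unknown horizon.

**Proposition 12.** *Let $T$ be known and $n=\lfloor\gamma\ln T\rfloor$. For all $\gamma,\beta>0$ and $\alpha>2/3$, there are two three-armed Bernoulli instances, differing only in the mean of their common optimal arm, such that no policy is $(\alpha,\beta)$-probably saving on both.*

## 6. Conclusions and Future Works

**Conclusions.** With free exploration, knowledge of the horizon changes the leading term of the optimal instance-dependent regret. Theorem 7 describes what is attainable without it, and Theorems 8–11 give the worst-case prices.

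**Future works.** Our results are first-order asymptotics, and our upper bounds hold in expectation. Finite-time and high-probability versions remain open. So does the leading constant of the Gaussian ratio $r_L(\kappa)$ for $\kappa>1$.

## Appendix A. Proof of the Upper Bounds

### A.1 Proof of Lemma 3

**FE phase.** By Chebyshev's inequality, all estimates in Step 1 have error at most $n^{-1/8}/2$ with probability $1-O(n^{-1/4})$. On this event and for large $n$, the bad arms are exactly the suboptimal ones. They are sorted correctly up to permutations of arms with equal means, and such permutations do not change $F_x$.

Put $N=(T_{i,n})_{i\in[m]}$. The rule $\xi$ is continuous, and $F_x(\tau)$ is bounded, continuous and nonincreasing in $x$. Therefore
$$\limsup_{n\to\infty}\mathbb E[F_{N/n}(\tau)]\le F_{\xi(\nu)}(\tau).\tag{6}$$
Since $\widehat{\rm Save}/n=S_{N/n}(\tau)+o(1)$, the saving claim follows.

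**RA phase.** Fix $0<\epsilon<\Delta_1/2$ and an optimal arm $o$. Put $\mu'=\mu^*-\epsilon$ and $\zeta(t)=\ln t+3\ln\ln t$. Let $\hat\mu_i^s$ be the mean of the first $s$ rewards of arm $i$.

In both families, $d(a,\mu^*)\ge d(a,\mu')+d(\mu',\mu^*)$ for $a\le\mu'$. Chernoff's bound then gives
$$\mathbb P\big(s\,d^+(\hat\mu_o^s,\mu')\ge\zeta(t)\big)\le e^{-\zeta(t)-s\,d(\mu',\mu^*)}.$$
This is summable over $s\ge1$ and $t\ge3$. So the index of $o$ exceeds $\mu'$ in all but $O_\epsilon(1)$ rounds in expectation.

Suppose that a suboptimal arm $i$ with $s$ previous samples is pulled while the index of $o$ exceeds $\mu'$. Then $s\,d^+(\hat\mu_i^s,\mu')\le\zeta(T)$. Hence either $\hat\mu_i^s>\mu_i+\epsilon$ or $s\le\zeta(T)/d(\mu_i+\epsilon,\mu')$. Each value $s\ge T_{i,n}$ occurs at most once, and $\sum_s\mathbb P(\hat\mu_i^s>\mu_i+\epsilon)<\infty$. Thus
$$\mathbb E[T_{i,T}-T_{i,n}]\le\mathbb E\Big(\frac{\zeta(T)}{d(\mu_i+\epsilon,\mu')}-T_{i,n}\Big)_++O_\epsilon(1).$$
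Multiply by $\Delta_i/n$ and sum over $i$. Letting $n\to\infty$ and then $\epsilon\to0$, and using (6), gives the regret bound. The regret is $O(\ln T)$, so the policy is consistent. ∎

### A.2 Proof of Lemma 4

Since $\sum_{k\ge i}a_k=1/\Delta_i$, every allocation satisfies
$$|x|=\sum_k a_k\sum_{i\le k}\Delta_ix_i.\tag{7}$$
If $F_x\le f$, then $f(\tau)\ge\tau W_k-\sum_{i\le k}\Delta_ix_i$ for all $\tau$ and $k$. Hence $\sum_{i\le k}\Delta_ix_i\ge f^\circ(W_k)$, and (7) gives $|x|\ge K_\nu[f]$.

Conversely, suppose that $f^\circ(W_m)<\infty$. The function $f^\circ$ is convex and nondecreasing, with $f^\circ(0)=0$. So (3) defines an allocation, and (7) gives $|x|=K_\nu[f]$.

The ratio $x_k/h_k$ is the slope of the chord of $f^\circ$ over $[W_{k-1},W_k]$, so it is nondecreasing in $k$. For each $\tau$, the set $\{i:\tau h_i>x_i\}$ is therefore an initial segment $[k]$, possibly empty. It follows that $F_x(\tau)=\tau W_k-f^\circ(W_k)\le f(\tau)$. ∎

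### A.3 Proof of Lemma 5

For $v\ge0$, define
$$H(v)=\sum_k a_k(W_k-v)_+.$$
This function is convex, has slope $-1/\Delta_i$ on $(W_{i-1},W_i)$, and vanishes exactly on $[W_m,\infty)$. In particular, $H(W_j)=H_j$. We replace $H$ by the maximum of a few tangents, chosen by an overshooting Newton iteration.

**Step 1: the tangents.** Set $y_1=0$. While $y_t<W_m$, let
$$\ell_t(v)=\sigma_t(z_t-v)$$
be the affine function that agrees with $H$ immediately to the right of $y_t$, and set $y_{t+1}=rz_t$.

We have $\ell_t\le H$, $\sigma_t>0$ and $y_t<z_t\le W_m$. Since $z_{t+1}>rz_t$, the process stops at some $P$ with $rz_P\ge W_m$. Put $\ell_{P+1}=0$ and $\sigma_{P+1}=0$.

For $t<P$, we have $\ell_{t+1}(y_t)\le H(y_t)=\ell_t(y_t)$ and $z_{t+1}-y_t\ge r(z_t-y_t)$. Consequently,
$$\sigma_{t+1}\le\sigma_t/r\quad\text{and}\quad z_{t+1}>rz_t\qquad(t<P).\tag{8}$$

For $t\le P$, the function $\ell_t-\ell_{t+1}$ is strictly decreasing. It is nonnegative immediately to the right of $y_t$ and nonpositive at $z_t$. Its zero $v_t$ therefore lies in $(y_t,z_t]$. With $v_0=0$, we obtain
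$$rv_{t-1}\le y_t<v_t\le z_t<y_{t+1}.$$
Also $v_P=z_P\le W_m$. Since $\ell_1=H$ on $[0,W_1]$, we have $v_1\ge W_1$.

Let $\tilde H=\max_{t\le P+1}\ell_t$. It equals $\ell_t$ on $[v_{t-1},v_t]$ and vanishes after $v_P$. Thus
$$\tilde H(v)=\sum_{t=1}^P(\sigma_t-\sigma_{t+1})(v_t-v)_+,\qquad \tilde H\le H,\qquad \tilde H(y_t)=H(y_t).\tag{9}$$
Set $G_t=\tilde H(v_t)$.

**Step 2: a majorant of $\Phi$.** For $u\ge0$, let
$$\psi_t(u)=\frac{u-rv_{t-1}}{G_{t-1}},\qquad \Psi(u)=\max_{t\in[P]}\psi_t(u)\ge0.$$
Fix $u\in[0,W_m]$ and consider $v\mapsto\Psi(u)\tilde H(v)+rv-u$. It is nonnegative at $v_0,\dots,v_{P-1}$ by the definition of $\Psi$. It is nonnegative for $v\ge v_P$ because $rv_P\ge W_m$. It is affine between consecutive $v_t$, so it is nonnegative on $[0,\infty)$.

Taking $v=W_j$ gives $u-rW_j\le\Psi(u)H_j$. Hence $\Phi\le\Psi$ on $[0,W_m]$.

**Step 3: the kinks of $\Psi$ are points of tangency.** For $t<P$, we have $G_{t-1}=\sigma_t(z_t-v_{t-1})$ and $G_t=\sigma_t(z_t-v_t)$. Therefore
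$$\psi_t(rz_t)=r/\sigma_t=\psi_{t+1}(rz_t).$$
The slopes of the $\psi_t$ increase with $t$, so $\Psi=\psi_t$ on $[y_t,y_{t+1}]$. As $\Psi(0)=0$, we can write $\Psi(u)=\sum_{t=1}^P b_t(u-y_t)_+$ with $b_t>0$.

We now exchange the order of summation twice and use (9):
$$K_\nu(r)\le\sum_k a_k\Psi(W_k)=\sum_t b_tH(y_t)=\sum_t b_t\tilde H(y_t)=\sum_t(\sigma_t-\sigma_{t+1})\Psi(v_t).$$
Finally, $\Psi(v_t)=\psi_t(v_t)$ and $G_{t-1}-G_t=\sigma_t(v_t-v_{t-1})$. The last sum is therefore the right side of (5). ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Proof of Lemma 6

Fix $\tau$ and $i\in[m]$, and let $T=T_n(\tau)$. Obtain $\nu'$ from $\nu$ by raising the mean of arm $i$ to $\mu'>\mu^*$. Let $A=\{T_{i,T}>T/2\}$.

The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give
$$\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)\ge\tfrac12\exp\big(-\mathbb E_\nu[T_{i,T}]\,d(\mu_i,\mu')\big).$$
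The regrets under $\nu$ and $\nu'$ sum to at least $(T/2-n)\min\{\Delta_i,\mu'-\mu^*\}$ times the left side. Using consistency and letting $\mu'\downarrow\mu^*$, we get
$$\liminf_{n\to\infty}\mathbb E_\nu[T_{i,T}]/n\ge\tau h_i.$$

The law of $N=(T_{i,n})_i$ does not depend on $\tau$. Choose one subsequence along which $\mathbb E[N]/n$ converges to some $x$. Then $|x|\le1$. Since
$$R_{n+1:T}=\sum_i\Delta_i\big(\mathbb E[T_{i,T}]-\mathbb E[T_{i,n}]\big)_+,$$
part (i) follows for every $\tau$.

The function $S_x(\tau)$ is concave in $x$ and jointly continuous. By Jensen's inequality, $\mathbb E[\widehat{\rm Save}]/n\le S_x(\tau)+o(1)$ along the same subsequence. This gives part (ii). ∎

### B.2 Proof of Theorem 7

Necessity follows from Lemmas 6 and 4. For sufficiency, apply Lemma 3 to the constant rule given by (3).

For $f(\tau)=rF^*(\kappa\tau)/\kappa$, we have $f^\circ=\Phi/\kappa$ on $[0,W_m]$. This gives the criterion $K_\nu(r)\le\kappa$.

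Taking $j=0$ in (4) shows that $K_\nu(r)\ge1$. The rule
$$\xi_k(\nu)=\frac{\Phi(W_k)-\Phi(W_{k-1})}{\Delta_k\,K_\nu(r)}$$
is thus well defined and continuous. By Lemmas 3 and 4, it yields a policy that is $(K_\nu(r),r)$-competitive on every $\nu$. ∎

## Appendix C. Proof of the Tightness Results

### C.1 Block Instances

Call $(\Delta_i,h_i)_i$ the *profile* of an instance. The quantity $K_\nu(r)$ is continuous in the profile. It is unchanged if all $\Delta_i$, or all $h_i$, are multiplied by a constant. The same holds for the optimal normalized losses over finitely many horizons, once the horizons are rescaled. We may therefore prove lower bounds on the following two limiting profiles, for any $g_i>0$.

- **Linear:** $(\Delta_i,h_i)=(g_i,1/g_i)$, so $w_i=1$. Take Bernoulli means $\mu^*=1-e^{-1/\delta}$ and $\mu_i=1-\delta g_i$. As $\delta\to0$, we have $\Delta_i/\delta\to g_i$ and $d(\mu_i,\mu^*)\to g_i$.

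- **Quadratic:** $(\Delta_i,h_i)=(g_i,1/g_i^2)$, so $w_i=1/g_i$. Up to scaling, this is a Gaussian instance. It is also the limit of Bernoulli instances with $\mu^*=1/2$ and $\mu_i=1/2-\delta g_i$, for which $d(\mu_i,\mu^*)\sim2\delta^2g_i^2$.

Unused arms are made optimal.

Suppose that the suboptimal arms form blocks $t=0,\dots,p$ with gaps $g_0<\dots<g_p$. Let $\omega_t$ be the sum of the $w_i$ in block $t$, and put $g_{p+1}=\infty$. In (4), let $k$ be the last arm of block $t$ and let $j$ be the number of arms in earlier blocks. Since also $\Phi\ge0$,
$$K_\nu(r)\ge\sum_{t=0}^p\Big(1-\frac{g_t}{g_{t+1}}\Big)\frac{\omega_t/g_t}{\sum_{u\ge t}\omega_u/g_u}\Big(1-(r-1)\frac{\sum_{u<t}\omega_u}{\omega_t}\Big)_+.\tag{10}$$

**The case $r=1$.** Take the quadratic profile with $L-1$ singleton blocks and $g_t=q^t$. Every term of (10) tends to $1$ as $q\to\infty$. Conversely, $x=(1,\dots,1)$ satisfies $F_x\le F^*$ on any instance, so $K_\nu(1)\le m$. Hence $\kappa_L(1)=L-1$ in both families.

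### C.2 Proof of Theorem 8

**Upper bounds.** Let $r>1$. In Lemma 5, put $p=P-1$. If $p=0$, then $K_\nu(r)\le1$. Otherwise, note that $u\mapsto\phi_r(e^u)=1-(r-1)/(e^u-1)$ is increasing and concave. By (5), (1) and Jensen's inequality,
$$K_\nu(r)\le1+\sum_{t=2}^P\phi_r(v_t/v_{t-1})\le1+p\,\phi_r\big((L-1)^{1/p}\big).\tag{11}$$
This is at most $1+c_{\rm B}(r)\ln(L-1)$. Moreover, for $s>1$,
$$1+p\,\phi_r(s)\le\kappa\iff r\ge1+\Big(1-\frac{\kappa-1}p\Big)(s-1).\tag{12}$$
Since $\bar r>1$, (11) and (12) give $r_L(\kappa)\le\bar r$.

**Lower bounds.** Take integers $0=k_{-1}<k_0<\dots<k_p\le L-1$. Use the linear profile with $k_t-k_{t-1}$ arms of gap $q^t$. Letting $q\to\infty$ in (10) gives
$$\kappa_L(r)\ge1+\sum_{t=1}^p\phi_r(k_t/k_{t-1}).\tag{13}$$

For (i), let $p$ attain the maximum in $\bar r$, and put $s=\lfloor(L-1)^{1/p}\rfloor$. If $s\ge2$, take $k_t=s^t$. Then (12) and (13) give
$$r_L(\kappa)\ge1+\Big(1-\frac{\kappa-1}p\Big)(s-1)\ge\bar r-1.$$
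If $s=1$, the first inequality is trivial and the second still holds. For $\kappa=1$, we have $p=1$ and $s=L-1$, so the upper and lower bounds coincide.

For fixed $\kappa$, the terms of $\bar r$ with $p<\lfloor\kappa\rfloor$ are nonpositive. Those with $p>\lfloor\kappa\rfloor$ are at most $L^{1/(\lfloor\kappa\rfloor+1)}$. This proves the asymptotic formula.

For (ii), let $s$ attain $c_{\rm B}(r)$. Take $k_0=\lceil2/(s-1)\rceil$ and $k_t=\lfloor k_0s^t\rfloor$. These integers are strictly increasing, and $\phi_r(k_t/k_{t-1})=\phi_r(s)+O_r(s^{-t})$. We can take $p=\ln L/\ln s-O_r(1)$. Then (13) gives $\kappa_L(r)\ge c_{\rm B}(r)\ln L-O_r(1)$. ∎

### C.3 Proof of Theorem 9

**Equal budgets.** Suppose that $|x|\le1$ and $F_x\le rF^*$. Then $F_x(\tau_0)=0$, which forces $x_i=h_i/H_0$. Hence $F_x(\tau)=W_m(\tau-\tau_0)_+$.

Also $F^*(\tau)\ge\Delta_1H_0(\tau-\tau_0)_+$, with equality immediately to the right of $\tau_0$. With $\theta_i=\Delta_1/\Delta_i$, the least feasible ratio is therefore
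$$\frac{W_m}{\Delta_1H_0}=\frac{\sum_i\theta_i}{\sum_i\theta_i^2}.$$
For $r=(1+\sqrt m)/2$, using $\theta_1=1$,
$$\sum_i(r\theta_i^2-\theta_i)\ge r-1-\frac{m-1}{4r}=0.$$
Equality holds when $\theta_i=1/(2r)$ for all $i\ge2$. This determines $r_L(1)$.

**Counting arms.** Let $r>1$, and use the construction of Appendix A.3. For Gaussian arms, $w_i\Delta_i=2$. Thus
$$\int_0^{W_m}\frac{dv}{|H'(v)|}=2m,\qquad \frac{z_1}{\sigma_1}=H_0\Delta_1^2\ge2.$$
For $t<P$, the Cauchy–Schwarz inequality on $[y_t,y_{t+1}]\subset[0,W_m]$ gives
$$(r-1)^2z_t^2\le(y_{t+1}-y_t)^2\le\int_{y_t}^{y_{t+1}}|H'|\int_{y_t}^{y_{t+1}}\frac1{|H'|}\le H(y_t)\cdot2m\le2m\,\sigma_tz_t.$$
Combining this with (8), we get
$$2r^{2(t-1)}\le\frac{z_t}{\sigma_t}\le\frac{2m}{(r-1)^2}\qquad(t<P).\tag{14}$$

**Upper bound in (i).** Let $p=\lfloor\kappa\rfloor$. If $P>p$, then (14) at $t=p$ gives $(r-1)^{2p}\le m$. So $r>1+(L-1)^{1/(2p)}$ implies $K_\nu(r)\le P\le p\le\kappa$.

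**Upper bound in (ii).** If $P\le4$, then $K_\nu(r)\le4$. Otherwise, for $2\le t\le P-2$, set
$$A_t=v_t/\sigma_{t+1},\qquad B_t=v_t^2/G_t.$$
Both are at least $z_1/\sigma_1\ge2$, because $v_t\ge z_1$, $\sigma_{t+1}\le\sigma_1$ and $G_t\le\sigma_1z_1$.

Both are also $O_r(L)$. Indeed, $A_t\le z_{t+1}/\sigma_{t+1}$, which is bounded by (14). Moreover, $G_t=\sigma_{t+1}(z_{t+1}-v_t)\ge(r-1)\sigma_{t+1}v_t$, so $B_t\le A_t/(r-1)$.

For $3\le t\le P-2$, apply Lemma 13 of Appendix D with
$$Q=\ln\frac{\sigma_t}{\sigma_{t+1}},\qquad U=\ln\frac{G_{t-1}}{G_t},\qquad V=\ln\frac{v_t}{v_{t-1}}.$$
It bounds the $t$-th term of (5) by
$$c_{\rm G}(r)\Big[(1-\eta)\ln\frac{A_t}{A_{t-1}}+\eta\ln\frac{B_t}{B_{t-1}}\Big].$$
These bounds telescope to at most $c_{\rm G}(r)\ln L+O_r(1)$. The four remaining terms are each at most $1$.

**Lower bounds.** Fix $\lambda>1$ and $s>r$. Use the quadratic profile in which block $t\in\{0,\dots,p\}$ has $\lceil(\lambda s^2)^t\rceil$ arms of gap $(\lambda s)^t$. Then
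$$s^t\le\omega_t\le s^t+(\lambda s)^{-t}.$$
The three factors of the $t$-th term of (10) are at least
$$1-\frac1{\lambda s},\qquad \frac{1-1/\lambda}{1+(\lambda s^2)^{-t}},\qquad \phi_r(s)-O_{r,\lambda,s}(s^{-t}).$$
For (ii), let $(\lambda,s)$ attain $c_{\rm G}(r)$. There is room for $p=\ln L/\ln(\lambda s^2)-O_r(1)$, and the rounding errors are summable. Hence $\kappa_L(r)\ge c_{\rm G}(r)\ln L-O_r(1)$.

For (i), let $p=\lfloor\kappa\rfloor$. Fix an integer $\lambda\ge2$ with $(p+1)(1-1/\lambda)^3>\kappa$. Let $s$ be the largest integer with $2(\lambda s^2)^p\le L-1$, so that all blocks fit. For large $L$, we have $r:=s/\lambda\ge1$.

There is now no rounding, so each of the three factors is at least $1-1/\lambda$. Thus $K_\nu(r)>\kappa$, and $r_L(\kappa)\ge s/\lambda\ge c_\kappa L^{1/(2p)}$. Decreasing $c_\kappa$ covers the remaining $L$. ∎

### C.4 Proof of Theorem 10

**Upper bound.** Let $x_i=w_i/W_m$, and write $x_i^*(\tau)=\theta_i\tau h_i$ with $\theta_i\in[0,1]$. Then
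$$S^*(\tau)-S_x(\tau)\le\sum_i\theta_i\Delta_i(\tau h_i-x_i)_+=\sum_i x_i^*(\tau)\,\Delta_i\Big(1-\frac{\Delta_i}{\tau W_m}\Big)_+\le\frac{\tau W_m}4.$$
The last step uses $|x^*(\tau)|\le1$ and $u(1-u)\le1/4$. Lemma 3 gives the claim.

**Lower bound.** Take two blocks with gaps $1$ and $q$ and weights $\omega_0=\omega_1=1$, where $q\ge2$ is an integer. This uses two suboptimal arms in the linear profile, or $q+1$ in the quadratic profile. Let $x$ give the blocks $X_0$ and $X_1$, where $X_0+X_1\le1$. Then
$$S^*(1)=2-\tfrac1q,\qquad S_x(1)\le1+X_0,\qquad S^*(q)=q,\qquad S_x(q)\le1+qX_1.\tag{15}$$
The normalized losses $(S^*-S_x)/(\tau W_m)$ at $\tau=1$ and $\tau=q$ are at least $(1-1/q-X_0)/2$ and $(1-1/q-X_1)/2$. One of them is at least $1/4-1/(2q)$. Take $q$ large and apply Lemma 6. ∎

### C.5 Proof of Theorem 11

**Achievability in (i).** The allocation $x_i=1/m$ satisfies
$$S_x(\tau)\ge\frac1m\sum_i\Delta_i\min\{1,\tau h_i\}\ge\frac{S^*(\tau)}m.$$

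**Achievability in (ii).** Let $D(u)=\Delta_i$ on $(H_i,H_{i-1}]$, and let $D(u)=0$ for $u>H_0$. Then $D$ is nonincreasing and $S^*(\tau)=\tau\int_0^{1/\tau}D$. Define
$$y(u)=\min\{\rho\underline\tau,\,b/u\}\,\mathbb 1\{u\le1/\underline\tau\},\qquad \xi_i=\int_{H_i}^{H_{i-1}}y .$$
This is an allocation rule, since $\int_0^\infty y=b\ln(e\rho/b)=1$.

Let $\tau$ be in the window. Chebyshev's integral inequality for two nonincreasing functions gives
$$S_\xi(\tau)\ge\int_0^{1/\tau}D\min\{y,\tau\}\ge\Big(\tau\int_0^{1/\tau}D\Big)\int_0^{1/\tau}\min\{y,\tau\}=S^*(\tau)\,b\ln(e/b).$$
The defining equation gives $b\sim1/\ln\rho$, and hence the stated asymptotics. Lemma 3 turns both allocations into policies.

**Impossibility.** Take integers $M>q\ge2$. Use the quadratic profile with blocks $t=0,\dots,p$ of gap $q^t$ and sizes proportional to $(q^2/M)^t$. The sum of the $h_i$ in block $t$ is $CM^{-t}$ for some $C>0$.

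Let $x$ give $X_t$ to block $t$. At $\tau=M^t/C$, we have $S^*(\tau)\ge q^t$ and
$$S_x(\tau)\le\sum_{u\le t}q^uX_u+\sum_{u>t}q^uM^{t-u}.$$
Divide by $q^t$ and average over $t$. By Lemma 6, a policy that is $\alpha$-saving at these $p+1$ horizons has
$$\alpha\le\frac q{(q-1)(p+1)}+\frac q{M-q}.$$
For (i), take $M=q^2$, singleton blocks and $p=L-2$, and let $q\to\infty$. For (iii), take $M=\lceil\ln\rho\rceil$, $p=\lfloor\ln\rho/\ln M\rfloor$ and $q=\lceil\sqrt{\ln\ln\rho}\,\rceil$. ∎

### C.6 Proof of Proposition 12

By (15), every allocation with $|x|\le1$ on the linear profile with gaps $(1,q)$ satisfies
$$\min_{\tau\in\{1,q\}}\frac{S_x(\tau)}{S^*(\tau)}\le\frac{2q+1}{3q-1}.$$
Fix $q$ so that the right side is less than $\alpha$.

For $\tau\in\{1,q\}$, let $\nu^\tau$ have suboptimal means $1-\delta g_i$, where $(g_1,g_2)=(1,q)$, and optimal mean $\mu^*_\tau=1-e^{-1/(\delta\gamma\tau)}$. As $T\to\infty$ and then $\delta\to0$, we have $\Delta_i/\delta\to g_i$ and $h_i(\ln T)/n\to\tau/g_i$. For small $\delta$ and all large $T$, every vector of FE counts therefore violates $\widehat{\rm Save}\ge\alpha\,{\rm Save}^*$ on at least one of the two instances.

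Condition on the first $n$ rewards of the optimal arm all being $1$. The FE history then has the same law under both instances. So for each large $T$, one instance has failure probability at least
$$\tfrac12(\mu^*_\tau)^n\ge\tfrac12T^{-\gamma\ln(1/\mu_\tau^*)}\ge\tfrac12T^{-\beta/2},$$
provided that $\delta$ is small enough. The two failure probabilities cannot both be $O(T^{-\beta})$. ∎

## Appendix D. A Technical Lemma

**Lemma 13.** *Fix $r>1$, and let $\Pi(Q,U,V)=(1-e^{-Q})(1-e^{-U})\phi_r(e^V)$. There is $\eta\in(0,1)$ such that, for all $Q,U>0$ and $V>\ln r$,*
$$\Pi(Q,U,V)\le c_{\rm G}(r)\big[(1-\eta)(Q+V)+\eta(U+2V)\big].$$

*Proof.* Write $c=c_{\rm G}(r)$. By definition, $c$ is the maximum of $\Pi(U+V,U,V)/(U+2V)$ over $U>0$ and $V>\ln r$. This ratio is positive and tends to zero at the boundary and at infinity. It therefore has an interior maximizer $(U_0,V_0)$.

Put $Q_0=U_0+V_0$. Let $\Pi_0$ be the value of $\Pi$ at $(Q_0,U_0,V_0)$, and let $\Pi_Q,\Pi_U,\Pi_V$ be its partial derivatives there, all of which are positive. The first-order conditions are $\Pi_Q+\Pi_U=c$ and $\Pi_Q+\Pi_V=2c$. Hence, for some $\eta\in(0,1)$,
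$$\Pi_Q=c(1-\eta),\qquad \Pi_U=c\eta,\qquad \Pi_V=c(1+\eta).$$
Set $e_Q=Q_0\Pi_Q/\Pi_0$, and define $e_U$ and $e_V$ likewise. Their sum is $c(U_0+2V_0)/\Pi_0=1$.

The logarithm of each factor of $\Pi$ is concave in the logarithm of its argument, because
$$\frac{d\ln(1-e^{-u})}{d\ln u}=\frac u{e^u-1}\qquad\text{and}\qquad\frac{d\ln\phi_r(e^V)}{d\ln V}=(r-1)\,\frac V{e^V-1}\cdot\frac{e^V}{e^V-r}$$
are decreasing. The tangent bounds and the weighted AM–GM inequality now give
$$\Pi(Q,U,V)\le\Pi_0\Big(\frac Q{Q_0}\Big)^{e_Q}\Big(\frac U{U_0}\Big)^{e_U}\Big(\frac V{V_0}\Big)^{e_V}\le\Pi_QQ+\Pi_UU+\Pi_VV,$$
which is the claim. ∎
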